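# A short proof of the two-size theorem for the entropy-constrained missing mass

Claude

*Autonomous unpublished manuscript*

## Abstract

When $t$ independent samples are drawn from a discrete distribution $p$, the unseen symbols have expected total mass $\Phi_t(p)=\sum_i p_i(1-p_i)^t$. Long proved that, for integer $t\ge1$ and $0\le h<\infty$, an $\ell^1$-local maximizer of $\Phi_t$ subject to $H(p)\le h$ takes at most two distinct positive values, on any finite or countably infinite alphabet. We give a short, self-contained proof of this theorem in the same generality, including attainment of the maximum and, on infinite alphabets, saturation of the entropy bound. The proof applies an explicit perturbation to the cubic polynomial determined by three coordinates. The entropy is controlled by comparing two densities that cross at most twice, and the missing mass by a first-order recurrence.

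## 1 Introduction

For a probability vector $p$ on a nonempty, at most countable alphabet $I$, put

$$H(p)=-\sum_{i\in I}p_i\log p_i,\qquad \Phi_t(p)=\sum_{i\in I}f_t(p_i),\qquad f_t(u)=u(1-u)^t,$$

with natural logarithms and $0\log0=0$. Let $\mathcal P_h(I)$ be the set of probability vectors with $H(p)\le h$. The distinct positive values among the $p_i$ are called the *atom sizes* of $p$.

Berend and Kontorovich [1] studied the maximizers of $\Phi_t$ on a finite alphabet with no bound on the entropy. Berend, Kontorovich, and Zagdanski [2] introduced the bound and showed that finite-alphabet local maximizers have at most four atom sizes. They also proved attainment and entropy saturation for the global problem on infinite alphabets. Long [6, Theorem 1.1] lowered the number of sizes to two.

**Theorem 1.1 (Long).** *Let $t\ge1$ be an integer and let $0\le h<\infty$. Then $\Phi_t$ attains its maximum on $\mathcal P_h(I)$. Each $\ell^1$-local maximizer $p$ has finite support and at most two atom sizes. When $I$ is countably infinite, it also satisfies $H(p)=h$.*

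Our contribution is a simpler proof. We keep the plan of [6], which varies three distinct coordinates and separates the second variations of $H$ and $\Phi_t$ by a threshold $1/(S+m)$. The generating functions and the convolution estimate in Section 3 come from there, as does the idea of expanding a square around the density $2(1+s)^{-3}$ in Appendix A. Each of the three main steps is replaced by a more elementary one.

- **The variation.** In [6] the coordinates follow an implicitly defined entropy level curve, and derivatives are computed through divided differences. We use an explicit perturbation and read both variations from one Taylor expansion of a logarithm.
- **The entropy estimate.** In [6] this rests on a tilted mixture over a simplex, a kernel inequality verified through a sixth derivative, and a further moment estimate. We use one crossing argument and the arithmetic–geometric mean inequality. This gives up the sharp factor $16/15$ of [6, Lemma 2.1], which the theorem does not need.
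- **The coefficient estimate.** In [6] this uses a log-concavity identity for complete homogeneous polynomials and a mass-transfer argument. We use Rolle's theorem and a one-line induction.

Half-line integral formulas for entropy in terms of a polynomial appear in Fannes [3] and Jozsa and Mitchison [4]; the difference form (2.3) is also in [7, Lemma 31]. The crossing argument is the classical one of Karlin and Novikoff [5]. The compactness and splitting arguments are those of [2]. We prove each of these facts in the form needed.

Section 2 sets up the perturbation, Section 3 proves the coefficient estimate, and Section 4 deduces Theorem 1.1. The entropy estimate is proved in Appendix A. Section 5, which is not needed for the theorem, recovers Long's restriction on the multiplicities of the two sizes.

## 2 The cubic perturbation

For positive numbers $x,y,z$, define

$$S=x+y+z,\qquad D(s)=(s+x)(s+y)(s+z),$$

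$$Z=\int_0^\infty\frac{ds}{D(s)},\qquad m=\frac1Z\int_0^\infty\frac{s\,ds}{D(s)},\qquad \psi(s)=\frac{s-m}{D(s)}.$$

Thus $m>0$ and $\int_0^\infty\psi\,ds=0$. Appendix A establishes the following inequality.

**Lemma 2.1.** *For all $x,y,z>0$,*

$$\int_0^\infty\psi(s)^2\,ds>\frac{Z}{S+m}.$$

Now suppose that $x<y<z$ are positive coordinates of some $p\in\mathcal P_h(I)$. Fix a real number $c$ and put

$$D_\varepsilon(s)=D(s)+\varepsilon(s-m)+\tfrac12c\,\varepsilon^2. \tag{2.1}$$

The roots of $D$ are simple. For small $|\varepsilon|$ we therefore have $D_\varepsilon(s)=(s+x_\varepsilon)(s+y_\varepsilon)(s+z_\varepsilon)$, where $x_\varepsilon,y_\varepsilon,z_\varepsilon$ are positive and tend to $x,y,z$ as $\varepsilon\to0$. Their sum is $S$, because the coefficient of $s^2$ has not changed. Substituting them for $x,y,z$ gives probability vectors $p^\varepsilon$ that tend to $p$ in $\ell^1$. Both variations will be computed from

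$$\Lambda_\varepsilon:=\log\frac{D_\varepsilon}{D}=\varepsilon\psi+\frac{\varepsilon^2}{2}\Big(\frac cD-\psi^2\Big)+O(|\varepsilon|^3). \tag{2.2}$$

*The entropy.* For $u>0$, as $R\to\infty$,

$$\int_0^R\log(s+u)\,ds=R\log R-R+u(1+\log R)-u\log u+o(1).$$

The two triples have the same sum, so

$$H(p^\varepsilon)-H(p)=\int_0^\infty\Lambda_\varepsilon\,ds. \tag{2.3}$$

Both $\psi$ and $1/D$ are $O((1+s)^{-2})$ on $[0,\infty)$. The error in (2.2) is thus $O(|\varepsilon|^3(1+s)^{-2})$, and integration gives

$$H(p^\varepsilon)-H(p)=\frac{\varepsilon^2}{2}\Big(cZ-\int_0^\infty\psi^2\,ds\Big)+O(|\varepsilon|^3). \tag{2.4}$$

*The missing mass.* We expand in powers of $w=1/(1+s)$, writing $[w^j]$ for the coefficient of $w^j$. Put

$$(q_1,q_2,q_3)=(1-x,1-y,1-z),\qquad \alpha=\frac t{t+1},\qquad \beta=1+m,$$

and define

$$G(w)=\prod_{i=1}^3\frac1{1-q_iw},\qquad B(w)=(1-\beta w)G(w)=\sum_{j\ge0}b_jw^j,$$

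$$A(w)=(1-\alpha w)B(w)=\sum_{j\ge0}a_jw^j.$$

Then $a_0=1$, and

$$\frac1D=w^3G=\frac{w^3B}{1-\beta w},\qquad \psi=w^2B.$$

Let $q_{i,\varepsilon}$ be the perturbed values of $q_i$. The logarithmic series gives $j[w^j]\Lambda_\varepsilon=\sum_i(q_i^j-q_{i,\varepsilon}^j)$ for $j\ge1$. Since $f_t(1-q)=q^t-q^{t+1}$, it follows that

$$\Phi_t(p^\varepsilon)-\Phi_t(p)=(t+1)\,[w^{t+1}]\,(1-\alpha w)\Lambda_\varepsilon .$$

Each coefficient of $\Lambda_\varepsilon$ is a polynomial in $\varepsilon$, and (2.2) holds coefficient by coefficient. With $n=t-2$ we obtain

$$\frac{\Phi_t(p^\varepsilon)-\Phi_t(p)}{t+1}=\varepsilon a_{n+1}+\frac{\varepsilon^2}{2}(cK-J)+O(|\varepsilon|^3), \tag{2.5}$$

where, with empty sums equal to zero,

$$K=[w^n]\frac{A}{1-\beta w}=\sum_{j=0}^na_j\beta^{n-j},\qquad J=[w^{n-1}]AB=\sum_{j=0}^{n-1}a_jb_{n-1-j}.$$

## 3 The coefficient recurrence

We keep the notation of Section 2. In particular $S\le1$, the $q_i$ are distinct, and $0<q_i<1<\beta$.

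**Lemma 3.1.** *If $n\ge0$, $a_{n+1}=0$, and $K\ge0$, then $(S+m)J<K$.*

*Proof.* We first show that $a_0,\dots,a_n$ are positive. The numerator of $A$ has lower degree than its denominator. Partial fractions therefore give $a_j=a(j)$ for all $j\ge0$, where $a(\tau)=\sum_{i=1}^3c_iq_i^\tau$ with real constants $c_i$.

Since $a(0)=1$, this function is not identically zero. It has at most two real zeros, counted with multiplicity: divide by $q_1^\tau$, differentiate, and apply Rolle's theorem. One zero is $n+1$. If there were another in $(0,n+1)$, both would be simple, so $a$ would be positive on $(n+1,\infty)$. The series for $A$ converges at $1/\beta$, where $A$ vanishes, and we would get

$$0=\beta^nA(1/\beta)=K+\sum_{j>n+1}a_j\beta^{n-j}>0,$$

a contradiction. Hence $a_j>0$ for $0\le j\le n$. The relation $b_j=a_j+\alpha b_{j-1}$, with $b_{-1}=0$, shows that $b_j>0$ in the same range.

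Next we bound the $b_j$ from above. We have

$$\frac1{G(w)}=\prod_{u\in\{x,y,z\}}\big((1-\beta w)+(u+m)w\big).$$

Expand the product and multiply by $G/(1-\beta w)$. This gives

$$\frac1{1-\beta w}=(1-\beta w)B+(S+3m)wB+e_2w^2G+\frac{e_3w^3G}{1-\beta w},$$

where $e_2,e_3>0$ are elementary symmetric functions of $x+m,y+m,z+m$. The last two terms have nonnegative coefficients. For $0\le j\le n$, comparing coefficients of $w^j$ therefore yields

$$b_j\le\beta^j+(1-S-2m)b_{j-1}\le\beta^j+(1-S)b_{j-1}.$$

Since $1-S\ge0$ and $(S+m)+(1-S)=\beta$, induction on $j$ gives $(S+m)b_j\le\beta^{j+1}$ for $0\le j\le n$. Consequently

$$(S+m)J\le\sum_{j=0}^{n-1}a_j\beta^{n-j}=K-a_n<K.\qquad\square$$

## 4 Conclusion of the proof

*Proof of Theorem 1.1.* Suppose that a local maximizer $p$ has positive coordinates $x<y<z$, and take any $c\le1/(S+m)$. By (2.4) and Lemma 2.1, $p^\varepsilon$ lies in $\mathcal P_h(I)$ for all sufficiently small $\varepsilon$ of either sign. Local maximality and (2.5) then force

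$$a_{n+1}=0,\qquad cK\le J.$$

As $a_0=1$, the first condition implies $n\ge0$, so the case $t=1$ is already excluded. In the second, letting $c\to-\infty$ gives $K\ge0$, and taking $c=1/(S+m)$ gives $K\le(S+m)J$. This contradicts Lemma 3.1. Thus $p$ has at most two atom sizes. Its support is finite, because a size $u$ occurs at most $1/u$ times.

The remaining assertions follow as in [2]. Let $I$ be infinite, and suppose that a local maximizer has $H(p)<h$. Its support is finite, so we can move mass $\delta$ from a positive coordinate $u$ to a zero coordinate. For small $\delta>0$ the entropy stays below $h$, whereas

$$f_t(u-\delta)+f_t(\delta)>(u-\delta)(1-u)^t+\delta(1-u)^t=f_t(u).$$

This contradicts local maximality, so $H(p)=h$.

Finally, $f_t$ is Lipschitz on $[0,1]$, so $\Phi_t$ is continuous in $\ell^1$. For finite $I$ the set $\mathcal P_h(I)$ is compact, and the maximum is attained. For $I=\mathbb N$, listing the positive coordinates in nonincreasing order changes neither $H$ nor $\Phi_t$. It is therefore enough to maximize over the set $\mathcal Q$ of nonincreasing vectors in $\mathcal P_h(\mathbb N)$. Every $p\in\mathcal Q$ has $p_i\le1/i$, and hence

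$$\sum_{i>N}p_i\le\frac{H(p)}{\log(N+1)}\le\frac h{\log(N+1)}\qquad(N\ge1).$$

So $\mathcal Q$ is totally bounded in $\ell^1$. It is closed by Fatou's lemma, hence compact, and the maximum is again attained. $\square$

## 5 Multiplicities of the two sizes

The following complement is [6, Theorem 5.2]. The argument is Long's, with log-concavity in place of an explicit root calculation.

**Corollary 5.1.** *In the setting of Theorem 1.1, all but at most one of the positive coordinates of a local maximizer are equal.*

*Proof.* By Theorem 1.1, it suffices to rule out two sizes $x<y$ that are both repeated. Vary only four coordinates $(x,x,y,y)$. The gradients of mass and entropy are independent there, so the first- and second-order Karush–Kuhn–Tucker conditions apply.

The first-order condition gives $\mu\ge0$ such that $f_t'(u)+\mu\log u$ takes the same value at $x$ and $y$. The directions $(1,-1,0,0)$ and $(0,0,1,-1)$ are tangent to both constraints. The second-order condition in these directions gives $\omega(x)\ge\mu$ and $\omega(y)\ge\mu$, where

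$$\omega(u)=-uf_t''(u)=tu(1-u)^{t-2}\big(2-(t+1)u\big).$$

In particular $y\le2/(t+1)$. On $(0,2/(t+1))$ the function $\omega$ is positive and strictly log-concave; for $t=1$ it equals $2u$. Hence $\omega>\mu$ on $(x,y)$. The derivative $(\mu-\omega(u))/u$ of $f_t'(u)+\mu\log u$ is then negative on $(x,y)$, a contradiction. $\square$

## A The integral inequality

*Proof of Lemma 2.1.* Multiplying $x,y,z$ by $\lambda>0$ multiplies $m$ by $\lambda$ and both sides of the inequality by $\lambda^{-3}$. We may thus assume $m=1$. Then

$$g(s)=\frac1{ZD(s)}\qquad\text{and}\qquad\gamma(s)=\frac2{(1+s)^3}$$

are probability densities on $(0,\infty)$, each with mean $1$. All integrals below are over $(0,\infty)$ unless limits are shown, and $r_+=\max\{r,0\}$. Put

$$\theta(s)=(1-s)_+^2\,\gamma(s),\qquad T=\int\theta g.$$

We shall prove

$$\int(s-1)^2g^2\ \ge\ T\ >\ \frac1{Z(S+1)}, \tag{A.1}$$

which gives the lemma after multiplication by $Z^2$.

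We first claim that

$$T\ge\int\theta\gamma=\int_0^1\frac{4(1-s)^2}{(1+s)^6}\,ds=\frac{31}{60}. \tag{A.2}$$

The function $\theta$ is nonnegative, nonincreasing, and convex, being a product of two such functions. The function $D^{1/3}$ is concave, being a geometric mean of positive affine functions. Hence the set

$$U=\{s>0:g(s)<\gamma(s)\}=\{s>0:(2ZD(s))^{1/3}>1+s\}$$

is an open interval. If it is empty, (A.2) is immediate. Otherwise write $U=(s_1,s_2)$. Let $\ell$ be the affine function that agrees with $\theta$ at $s_1$ and $s_2$, or the constant $\theta(s_1)$ if $s_2=\infty$. Then $\theta\le\ell$ on $U$ and $\theta\ge\ell$ off $U$. Since $g$ and $\gamma$ have equal mass and mean,

$$\int\theta\,(g-\gamma)=\int(\theta-\ell)(g-\gamma)\ge0,$$

which proves (A.2).

The first inequality in (A.1) now follows from $g^2\ge2g\gamma-\gamma^2$:

$$\int(s-1)^2g^2\ge\int(1-s)_+^2\,(2g\gamma-\gamma^2)=2T-\frac{31}{60}\ge T.$$

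For the second, the arithmetic–geometric mean inequality gives $D(s)\le(s+S/3)^3$. Therefore

$$\int\big(s-\tfrac13\big)_+\,g\ \ge\ \frac1Z\int_{1/3}^\infty\frac{s-1/3}{(s+S/3)^3}\,ds=\frac3{2Z(S+1)}.$$

On the other hand, $\theta(s)\ge5(\tfrac13-s)$ for $0\le s\le\tfrac13$, because

$$6(1-s)^2-5(1-3s)(1+s)^3=(1-6s)^2+40s^3+15s^4\ge0.$$

Thus $(s-\tfrac13)_+\le s-\tfrac13+\tfrac15\theta(s)$ for every $s\ge0$. Integrating against $g$, we conclude that

$$\frac1{Z(S+1)}\le\frac23\Big(\frac23+\frac T5\Big)=\frac49+\frac{2T}{15}<T.$$

The last step is equivalent to $T>20/39$, which holds because $31/60>20/39$. $\square$

## AI disclosure

This paper and its proofs were produced by Claude, an AI system. No step depends on machine computation.
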